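# The limits of information criteria for group selection under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marquis and Jansen correct Mallows' Cp for least squares estimation after group selection. They assume a sparse signal and known, symmetric, unimodal noise with density $o(|v|^{-4})$. This paper determines how close any criterion can come to the best model size, in the worst case over such noise and over all signals. The setting is the signal-plus-noise model with $n$ observations in groups of fixed size. The errors are independent, with a known, symmetric, unimodal density of order $O(|v|^{-\alpha})$, $\alpha\ge4$. We construct one smooth density in this class for which every data-driven choice of the model size exceeds the optimal prediction error by $n^{-1/2+1/\alpha}$, up to a logarithmic factor, at some signal with a vanishing fraction of non-zeros. We also construct a corrected Cp that attains this rate, up to a logarithmic factor, for every density in the class and every signal. Under the noise assumption of Marquis and Jansen, the worst-case exponent is therefore exactly $-1/4$.

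**Keywords**

Group selection; Mallows' Cp; Mirror effect; Minimax regret; Stein identity

## 1 Introduction

A common way to estimate a structured vector is to select groups of variables with the group lasso [18] and to refit them by least squares. In the signal-plus-noise model with groups of equal size, this keeps the groups with the largest norms and discards the others. It remains to choose how many groups to keep. Mallows' Cp [12] is biased for this purpose, because the selection depends on the noise. Jansen [10] calls this bias the mirror effect.

Marquis and Jansen [13] describe structured selections by random thresholds and approximate the mirror effect by evaluating it at a zero signal. Under an asymptotic sparsity assumption, they show that the remaining bias is small relative to the prediction error, and that the minimiser of the expected criterion is asymptotically efficient. An unusual feature of their result is its generality in the noise. The density only has to be symmetric and unimodal, with a bounded derivative and tails of order $o(|v|^{-4})$. Three improvements suggest themselves: removing the sparsity assumption, treating the minimiser of the observed criterion, and giving a rate.

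For normal noise, the benchmark rate is $n^{-1/2}$ up to logarithms. Stein's identity [15] yields this rate for the finetuning of soft thresholds [6], and it has been applied to block thresholds [2]. Ratio optimality for soft thresholds is proved in [11]. For hard thresholds, the degrees of freedom are computed in [16], and a consistent risk estimate is given in [4]. Closest to the present question, Chen et al. [3] obtain matching bounds of order $n^{-1/2}$, up to logarithms, on the regret of threshold selection with a linear payoff.

Less is known for other noise. Averkamp and Houdré [1] extend Stein's identity to infinitely divisible laws. They observe that, formally, the derivative should be replaced by the Fourier multiplier $\varphi'/\varphi$, where $\varphi$ is the characteristic function of the noise; see also [14]. Fathi et al. [8] bound the bias of the normal formula when it is used for non-normal data. The class in [13], however, contains densities for which $\varphi$ vanishes on whole intervals. The multiplier is then undefined, and the distribution of the signal is not identifiable.

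The main result of this paper is a lower bound for all finetuning rules. For every $\alpha\ge4$, there is a symmetric, unimodal density with tails $o(|v|^{-\alpha})$ for which no rule has a worst-case excess prediction error below $n^{-1/2+1/\alpha}$, up to a logarithmic factor. The second result is a criterion that matches this bound for every known symmetric, unimodal density with tails $O(|v|^{-\alpha})$. It needs no condition on the signal or on the zeros of $\varphi$. Both results hold for each fixed group size, including unstructured selection. To our knowledge, neither was available before.

Section 2 defines the regret and expresses it through thresholds. Section 3 constructs the criterion, and Section 4 presents the lower bound. The longer proofs are in the appendices.

## 2 The regret of a finetuning rule

### 2.1 The model and assumptions

We observe $r$ groups of fixed size $w\ge1$,
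$$Y_j=\mu_j+\varepsilon_j\in\mathbb R^w,\qquad j=1,\dots,r,\qquad n=rw.$$
The $n$ errors are independent, with a known density $f$ that satisfies the following conditions.

**(B1)** The density is even, non-increasing on $(0,\infty)$, and standardised to variance one.

**(B2)** There are $A>0$ and $\alpha\ge4$ such that $f(v)\le A|v|^{-\alpha}$.

The noise assumptions (A1) and (A2) of [13] imply these conditions with $\alpha=4$. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that depend only on $f$, $\alpha$ and $w$.

Let $\widehat\mu_l$ keep the $l$ groups with the largest norms $\|Y_j\|$ and set the others to zero. The prediction error of an estimator is $\mathrm{PE}(\widehat\mu)=n^{-1}E\|\widehat\mu-\mu\|^2$.

**Definition 2.1** A finetuning rule is a statistic $\widehat l$ with values in $\{0,\dots,r\}$. It may be randomised and may depend on $f$. Its regret is
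$$\mathrm{Reg}(\widehat l;\mu)=\mathrm{PE}(\widehat\mu_{\widehat l})-\min_{0\le l\le r}\mathrm{PE}(\widehat\mu_l).$$

The minimiser of any information criterion is such a rule.

### 2.2 Writing the prediction error in terms of thresholds

Discarding group $j$, instead of keeping it, changes the squared error by
$$X_j=\|\mu_j\|^2-\|\varepsilon_j\|^2=\|Y_j\|^2-2Y_j^T\varepsilon_j .$$
Define
$$\mathcal L(t)=1+\frac1n\sum_{j=1}^rX_j\,\mathrm I(\|Y_j\|\le t),\qquad R(t)=E\mathcal L(t). \tag{1}$$
The function $R$ is continuous and non-negative, with $R(0)=1$ and $|R(t)-1|\le t^2+2t$.

Discarding the groups whose norm is at most a data-dependent threshold $T$ has prediction error $E\mathcal L(T)$. A rule $\widehat l$ corresponds to taking for $T$ the $(\widehat l+1)$th largest norm, or zero if $\widehat l=r$.

The next lemma says that lowering a large threshold costs little. We write $x_-=\max(-x,0)$.

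**Lemma 2.2** *Under (B1) and (B2), for every $\mu_j$ and $0\le s\le t\le\infty$,*
$$E\big[(X_j)_-\,\mathrm I(s<\|Y_j\|\le t)\big]\le C\int_s^t(1+u)^{2-\alpha}du .$$

**Proof.** Drop the index $j$. We have $-X=\sum_{i=1}^w(2Y_i\varepsilon_i-\|Y\|^2/w)$, and the $i$th term is positive only if $|\varepsilon_i|>\|Y\|/(2w)$. Hence
$$X_-\le2\sum_{i=1}^w|Y_i|\,|\varepsilon_i|\,\mathrm I\big(|\varepsilon_i|>\|Y\|/(2w)\big).$$
By (B1) and (B2), $|v|f(v)\le C(1+u)^{1-\alpha}$ whenever $|v|>u/(2w)$. In the $i$th term, condition on the other coordinates and integrate over $y_i$. The substitution $u=\|y\|$, with $|y_i|\,|dy_i|=u\,du$ on each of two branches, gives the result. □

It follows that, for $s\le t$ and for any random threshold $T$,
$$R(s)\le R(t)+C\int_s^t(1+u)^{2-\alpha}du,\qquad E\mathcal L(\min(T,s))\le E\mathcal L(T)+C(1+s)^{3-\alpha}. \tag{2}$$

We also use a standard maximal inequality. For independent pairs of real variables $(\xi_j,N_j)$ and $1\le\beta\le2$,
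$$E\sup_t\Big|\sum_j\big\{\xi_j\mathrm I(N_j\le t)-E[\xi_j\mathrm I(N_j\le t)]\big\}\Big|^\beta\le4^\beta\sum_jE|\xi_j|^\beta. \tag{3}$$
To obtain it, symmetrise, order the terms by $N_j$, apply Doob's inequality to the random signs, and use $(\sum\xi_j^2)^{\beta/2}\le\sum|\xi_j|^\beta$.

## 3 A mirror correction without sparsity

### 3.1 An approximate Stein identity

Write $\widehat g(\omega)=\int g(y)e^{-i\omega y}dy$. The spectrum of $g$ is the support of $\widehat g$, and $V(g)$ denotes the total variation of $g$. Let $L\ge2$ be large enough that $\int_{-L}^Lv^2f(v)dv\ge1/2$, and put
$$\varphi(\omega)=\int f(v)\cos(\omega v)\,dv,\qquad\varphi_L(\omega)=\int_{-L}^Lf(v)\cos(\omega v)\,dv .$$

**Definition 3.1** Let
$$\psi_L(\omega)=\begin{cases}\varphi'(\omega)/\varphi(\omega)&\text{if }|\omega|\le1,\\ \varphi_L'(\omega)/\varphi_L(\omega)&\text{if }1<|\omega|\le L^\alpha\text{ and }|\varphi_L(\omega)|>L^{-\alpha},\\ 0&\text{otherwise.}\end{cases}$$
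For real integrable $g$, define the real function
$$K_Lg(y)=\frac1{2\pi i}\int\widehat g(\omega)\psi_L(\omega)e^{i\omega y}d\omega .$$

This regularises the multiplier of [1]. Leaving out the frequencies at which a characteristic function is small is a familiar device in deconvolution [5]. Its cost is mild here, because the integral of a logarithmic derivative over an interval of monotonicity is only a logarithm.

**Lemma 3.2** *Assume (B1) and (B2), and let $\varepsilon$ have density $f$. For every integrable $g$ of bounded variation,*
$$\|K_Lg\|_\infty\le CV(g)\,L\log^2L,$$
$$\sup_{\theta\in\mathbb R}\big|E[\varepsilon g(\theta+\varepsilon)]-E[K_Lg(\theta+\varepsilon)]\big|\le CV(g)\,L^{1-\alpha}\log L .$$
*If $g$ has its spectrum in $[-1,1]$, the two expectations are equal and $\|K_Lg\|_\infty\le V(g)$.*

The proof is in Appendix A.

### 3.2 The correction for structured selection

In this subsection, $i=1,\dots,n$ indexes single variables. As in the random threshold model of [13], suppose that a selection of $k$ variables keeps $Y_i$ exactly when $|Y_i|>T_i$, where $T_i$ depends only on the other observations. Let $\widehat\mu$ be the resulting projection. With $g_t(y)=y\,\mathrm I(|y|\le t)$, define
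$$\widehat m=1-\frac kn-\frac1n\sum_{i=1}^nK_Lg_{T_i}(Y_i).$$

**Corollary 3.3** *Under (B1) and (B2), for every $\mu$ such that all $ET_i$ are finite,*
$$\Big|E\Big[\frac1n\|Y-\widehat\mu\|^2+\frac{2k}n+2\widehat m-1\Big]-\mathrm{PE}(\widehat\mu)\Big|\le CL^{1-\alpha}\log L\cdot\frac1n\sum_{i=1}^nET_i .$$

**Proof.** The difference equals $2n^{-1}\sum_iE[\varepsilon_ig_{T_i}(Y_i)-K_Lg_{T_i}(Y_i)]$. Condition on $T_i$, which is independent of $Y_i$, and apply Lemma 3.2 with $V(g_t)=4t$. □

Thus the bias can be made arbitrarily small by increasing $L$, without any sparsity. The bound on the fluctuations of $\widehat m$ grows with $L$, however, and the regret depends on both.

### 3.3 Definition and regret of the criterion for group selection

Take
$$L=n^{1/(2\alpha)},\qquad\ell=\lceil\log n\rceil,\qquad W=6\ell .$$
Lemma 3.2 is accurate enough for thresholds up to $L$. Larger thresholds are smoothed, so that the last part of the lemma applies to them.

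Let $U$ have density proportional to $\{\sin(u/2\ell)/(u/2\ell)\}^{2\ell}$. For $u\ge0$, set
$$q_t(u)=\begin{cases}\mathrm I(u\le t)&\text{if }t\le L,\\ P(|u+U|\le t+W)&\text{if }t>L.\end{cases}$$

**Definition 3.4** With $g_{tji}(y)=y\,q_t\big((y^2+\|Y_j\|^2-Y_{ji}^2)^{1/2}\big)$, let
$$\Lambda(t)=1+\frac1n\sum_{j=1}^r\Big[\|Y_j\|^2q_t(\|Y_j\|)-2\sum_{i=1}^wK_Lg_{tji}(Y_{ji})\Big].$$
Let $\widehat t$ minimise $\Lambda$ over the set $\mathcal T$ of multiples of $1/n$ in $[0,L^2]$. Let $\widehat l_\Lambda$ be the number of groups with $\|Y_j\|>\widehat t$.

**Proposition 3.5** *Under (B1) and (B2), for fixed $w$,*
$$\sup_{\mu\in\mathbb R^n}\mathrm{Reg}(\widehat l_\Lambda;\mu)\le Cn^{-1/2+1/\alpha}\log^3n .$$

The proof is in Appendix B. In particular, the data-driven rule has at most $1+o(1)$ times the optimal prediction error whenever the latter is of larger order than this bound. If the noise satisfies (B1) and has moments of all orders, any rate $n^{-1/2+\delta}$ with $\delta>0$ can be attained.

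## 4 A limit for all information criteria

### 4.1 Noise with echoes

Following a classical construction [9], let
$$b(u)=\prod_{k\ge1}\Big(\frac{\sin(u/4k^2)}{u/4k^2}\Big)^2 .$$
This function is even, takes values in $[0,1]$, and has its spectrum in $[-1,1]$. The factors with $k\le\sqrt{|u|/8}$ are at most $1/4$, so $b(u)\le Ce^{-c\sqrt{|u|}}$.

For $p=1,2,\dots$, put
$$\omega_p=3+3/p,\qquad b_p(u)=b(u/p^2)(1+\cos\omega_pu).$$
With a normalising constant $c_\alpha$, define
$$f_\alpha(v)=c_\alpha\sum_{p\ge1}p^{-3}2^{-p(\alpha+1)}\int_v^\infty u\,\big[b_p(u-2^p)+b_p(u+2^p)\big]du . \tag{4}$$
Each integrand is odd and is non-negative for $u>0$. Hence $f_\alpha$ is symmetric and unimodal.

The frequency bands $I_p=[\omega_p-p^{-2},\omega_p+p^{-2}]$ are pairwise disjoint subsets of $[3,7]$. In the band $I_p$, the density consists of two wave packets, located at $\pm L=\pm2^p$, with amplitude $L^{-\alpha}$ up to logarithms.

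The idea of the lower bound is to perturb the distribution of the signal by two such packets with opposite signs, at distance $L$ on either side of the optimal threshold. The noise sends an echo of each packet to the threshold. In the density of the observations, these two echoes cancel. The remaining echoes fall where the signal is abundant, and they are undetectable when $L^{-\alpha}\le n^{-1/2}$.

In the covariance between noise and estimator, the two echoes at the threshold are weighted by the errors that produced them, $+L$ and $-L$. There they add up. For a threshold of order $L$, the prediction error changes by about $L^{2-\alpha}$.

### 4.2 The lower bound

**Proposition 4.1** *(main result) Fix $\alpha\ge4$ and $w\ge1$. Let the noise density be $f_\alpha$, rescaled to variance one. This density is symmetric, unimodal and smooth, has a bounded derivative, and is $o(|v|^{-\alpha})$. For all sufficiently large $n=rw$ and every finetuning rule $\widehat l$, there is a signal $\mu$ with at most $n/\log^4n$ non-zero components such that*
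$$\mathrm{Reg}(\widehat l;\mu)\ge c\,n^{-1/2+1/\alpha}(\log n)^{-36}.$$

The proof is in Appendix C. Note that the density does not depend on $n$.

**Corollary 4.2** *Fix $w$. For every known noise density satisfying (A1) and (A2) of [13], some rule has regret at most $n^{-1/4+o(1)}$, uniformly over $\mu\in\mathbb R^n$. The exponent $-1/4$ cannot be replaced by a smaller one.*

**Proof.** Apply Propositions 3.5 and 4.1 with $\alpha=4$. The rescaled density $f_4$ satisfies (A1) and (A2). □

## 5 Conclusion

For known symmetric, unimodal noise with tails $O(|v|^{-\alpha})$, $\alpha\ge4$, the bias of the mirror correction can be made arbitrarily small without sparsity. The quality of the selected model has a definite limit. For groups of fixed size, the minimax regret under the worst such noise is $n^{-1/2+1/\alpha}$, up to logarithmic factors, which we have not optimised.

The lower bound concerns a specially constructed density, and does not say that every heavy-tailed density is equally difficult. Its signals do not satisfy the normalisation $\|\mu\|^2/n\le C$ used in [13], and the sharp rate under that normalisation is not determined here. The upper bound is additive, so it does not replace the relative bound of [13] for signals with a very small prediction error.

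## Appendices

## A Proof of Lemma 3.2

We have $|\widehat g(\omega)|\le V(g)/|\omega|$. By Parseval's identity and Fubini's theorem,
$$E[\varepsilon g(\theta+\varepsilon)]-E[K_Lg(\theta+\varepsilon)]=\frac1{2\pi i}\int\widehat g\,(\varphi'-\psi_L\varphi)\,e^{i\omega\theta}d\omega .$$
It therefore suffices to bound the integrals of $|\psi_L|/|\omega|$ and $|\varphi'-\psi_L\varphi|/|\omega|$.

On $[-1,1]$ we have $\varphi\ge1-\omega^2/2\ge1/2$ and $|\varphi'|\le|\omega|$. Hence $|\psi_L|\le2|\omega|$ and $\varphi'=\psi_L\varphi$ there. This proves the last statement of the lemma.

The entire function $F(z)=\varphi_L'(z)/z$ satisfies $|F(0)|\ge1/2$ and $|F(z)|\le e^{L|z|}$. By Jensen's formula, it has at most $eL\Omega+\log2$ zeros in $|z|\le\Omega$. So for $\Omega\ge1$, the interval $[\Omega,2\Omega]$ splits into at most $CL\Omega$ intervals on which $\varphi_L$ is monotone. Substituting $x=\varphi_L(\omega)\in[-1,1]$ on each of them gives
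$$\int_\Omega^{2\Omega}|\psi_L|\le CL\Omega\log L,\qquad\int_\Omega^{2\Omega}|\varphi_L'|\,\mathrm I(|\varphi_L|\le L^{-\alpha})\le CL^{1-\alpha}\Omega . \tag{5}$$
Summing over the $O(\log L)$ dyadic values $\Omega\le L^\alpha$ yields $\int|\psi_L|/|\omega|\le CL\log^2L$. This proves the first bound.

By monotonicity and (B2), the functions $f(v)\mathrm I(|v|>L)$, $vf(v)\mathrm I(|v|>L)$ and $vf(v)$ have total variations at most $CL^{-\alpha}$, $CL^{1-\alpha}$ and $2$. Consequently,
$$|\varphi-\varphi_L|\le\frac{CL^{-\alpha}}{|\omega|},\qquad|\varphi'-\varphi_L'|\le\frac{CL^{1-\alpha}}{|\omega|},\qquad|\varphi'|\le\frac2{|\omega|}. \tag{6}$$
For $1<|\omega|\le L^\alpha$, write
$$\varphi'-\psi_L\varphi=(\varphi'-\varphi_L')+\varphi_L'\,\mathrm I(|\varphi_L|\le L^{-\alpha})+\psi_L(\varphi_L-\varphi).$$
By (5) and (6), the absolute value of each term has integral at most $CL^{1-\alpha}\log L$ against $d\omega/|\omega|$. The range $|\omega|>L^\alpha$ contributes at most $4L^{-\alpha}$. □

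## B Proof of Proposition 3.5

Put
$$\Delta=L^{2-\alpha}=L^2/\sqrt n,\qquad\eta=\Delta\log^3n,\qquad R^*=\min_{t\le L^2}R(t)\le1 .$$

**The effect of smoothing.** Define
$$\bar R(t)=1+\frac1n\sum_jE[X_jq_t(\|Y_j\|)]\ge0 .$$
For $t\le L$, this is $R(t)$. For $L<t\le L^2$, let $\tau=t+W+U$. By the symmetry of $U$,
$$q_t(u)=E\big[\mathrm{sign}(\tau)\,\mathrm I(u\le|\tau|)\big]. \tag{7}$$
The density of $U$ is at most $C(2\ell/|u|)^{2\ell}$, so
$$E[(1+U^2)\mathrm I(|U|>W)]\le C\ell^39^{-\ell}\le Cn^{-2}.$$
Thus $\bar R(t)$ is, up to $O(1/n)$, an average of $R$ over $[t,t+2W]$. By (2),
$$R(t)-CW\Delta\le\bar R(t)\le R(t+2W)+CW\Delta\qquad(L<t\le L^2). \tag{8}$$

Let $t^*$ attain $R^*$. If $t^*\le L+2W+1$, round $\min(t^*,L)$ down to the grid $\mathcal T$. Otherwise, round $t^*-2W$ down. In both cases, (2) and (8) give
$$\min_{\mathcal T}\bar R\le R^*+CW\Delta . \tag{9}$$

**The accuracy of the criterion.** The function $g_{tji}$ does not depend on $Y_{ji}$, so Lemma 3.2 applies conditionally on the other coordinates.

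For $t\le L$, we have $V(g_{tji})\le4L$.

For $L<t\le L^2$, (7) gives $V(g_{tji})\le4E|\tau|\le CL^2$. In this case, $q_t$ extends to an even entire function of exponential type at most one. Hence $g_{tji}$ is entire and of type at most one. It is also bounded and integrable on the real line. By the Paley–Wiener theorem, its spectrum lies in $[-1,1]$.

In both cases, Lemma 3.2 gives
$$\|K_Lg_{tji}\|_\infty\le CL^2\log^2n,\qquad|E\Lambda(t)-\bar R(t)|\le C\Delta\log n .$$
By (7), the other summands $\|Y_j\|^2q_t(\|Y_j\|)$ lie in $[0,CL^4]$. Since $\|Y_j\|^2\le2X_j+4\|\varepsilon_j\|^2$, their expectations sum to at most $2n(1+\bar R(t))$.

Apply Bernstein's inequality to these summands, and Hoeffding's inequality to the terms involving $K_L$, summed within groups. As $|\mathcal T|\le n^2$, with probability at least $1-1/n$,
$$|\Lambda(t)-\bar R(t)|\le C\eta\,(1+\bar R(t))\qquad\text{for all }t\in\mathcal T .$$
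On this event, (8) and (9) imply $R(\widehat t)\le R^*+C\eta$. Outside it, $R(\widehat t)\le CL^4$. Therefore
$$ER(\widehat t)\le R^*+C\eta . \tag{10}$$

**From fixed to random thresholds.** If $\|Y_j\|\le s\le L^2$, then $X_j^2\le2L^4(\|Y_j\|^2+4\|\varepsilon_j\|^2)$. Inequality (3) with $\beta=2$ and $\xi_j=X_j\mathrm I(\|Y_j\|\le s)$ gives
$$E\sup_{t\le s}|\mathcal L(t)-R(t)|^2\le C\Delta^2(1+R(s)).$$
For each of the $O(\log n)$ relevant integers $k\ge1$, apply this with the largest $s\le L^2$ such that $1+R(s)\le2^k$. It follows that
$$Z=\sup_{t\le L^2}\frac{|\mathcal L(t)-R(t)|^2}{1+R(t)}\qquad\text{satisfies}\qquad EZ\le C\Delta^2\log n .$$
Since $|\mathcal L-R|\le\eta(1+R)+Z/\eta$, every random threshold $T\le L^2$ satisfies
$$|E\mathcal L(T)-ER(T)|\le C\eta\,(1+ER(T)). \tag{11}$$

By (10) and (11), the rule $\widehat l_\Lambda$ has prediction error at most $R^*+C\eta$.

Now let $T$ be the threshold that corresponds to a fixed size $l$. By (2) and (11),
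$$\mathrm{PE}(\widehat\mu_l)\ge E\mathcal L(\min(T,L^2))-CL^{6-2\alpha}\ge R^*-C\eta,$$
because $6-2\alpha\le2-\alpha$ for $\alpha\ge4$. Subtracting the two bounds completes the proof. □

## C Proof of Proposition 4.1

The proof uses Le Cam's method with two priors [17]. Hiding a perturbation at frequencies that the noise suppresses is standard in deconvolution [7]. Here the perturbation must also be visible in the prediction error, which is the purpose of the echoes.

Rescaling multiplies the regret by a constant. We therefore work with $f=f_\alpha$ itself, and replace the constant $1$ in (1) by its variance $\sigma^2$. Lemma 2.2 is unaffected.

### C.1 The density

Write $\bar f(v)=(1+|v|)^{-\alpha}$. We claim that
$$\frac{c\,\bar f(v)}{\log(2+|v|)}\le f(v)\le\frac{C\,\bar f(v)}{\log(2+|v|)},\qquad|f'(v)|\le C\bar f(v). \tag{12}$$
We have $\int b_p=p^2\int b$. Thus the $p$th term of (4) is at most $Cp^{-1}2^{-p\alpha}$ everywhere, and at least $cp^{-1}2^{-p\alpha}$ for $|v|\le2^p$. Its derivative is at most $C|v|2^{-p(\alpha+1)}$ in absolute value. By the decay of $b$, the terms with $2^p<|v|/2$, and their derivatives, have a sum that decays faster than any power of $|v|$.

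Summing the remaining terms proves (12). Finally, $f$ is smooth because its spectrum lies in $[-7,7]$. This establishes the stated properties of the density.

For $t\ge1$, we also need the surface integrals
$$\int_{\|y\|=t}\prod_{i\ge2}\bar f(y_i)\,dS\le C,\qquad\int_{\|y\|=t}\prod_{i\ge1}\bar f(y_i)\,dS\le Ct^{-\alpha},\qquad\int_{\|y\|=t}\prod_{i\ge1}f(y_i)\,dS\ge cf(t). \tag{13}$$
For $w=1$, these are sums over $y=\pm t$. In general, let $y_{-i}$ denote $y$ without its $i$th coordinate. For the upper bounds, split the sphere according to the largest $|y_i|$, and use $|y_i|\ge t/\sqrt w$ and $dS\le\sqrt w\,dy_{-i}$. For the lower bound, restrict to $\|y_{-1}\|\le1$, and use $dS\ge dy_{-1}$ and $f(y_1)\ge f(t)$.

### C.2 A prior with a prescribed optimal threshold

Let $p$ be the smallest integer with $2^{2\alpha p}\ge n$. In this appendix,
$$L=2^p,\qquad\Delta=L^{2-\alpha},\qquad d=p^5,\qquad t_0=L/4 .$$
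Thus $\Delta$ is of exact order $n^{-1/2+1/\alpha}$.

Let $\mu_j=(\theta_j,0,\dots,0)$, with the $\theta_j$ drawn independently from a prior. The prior $\pi_0$ has three parts:

- density $BL^{-\alpha}$ on $[t_0,2t_0]$, called the barrier, where $B$ is a large constant;
- density $d^{-2}$ on the four intervals of radius $3d$ centred at $t_0\pm L$ and $t_0\pm2L$;
- an atom at zero with the remaining mass, which is at least $1-25/d$.

On the four intervals, $2L/3\le|\theta|\le3L$. Call a prior *admissible* if it agrees with $\pi_0$ outside these intervals and has density at most $2d^{-2}$ on them.

Define $\mathcal L^\flat$ as in (1), but replace $X_j$ by
$$X_j^\flat=\begin{cases}X_j&\text{if }\|Y_j\|\le2t_0,\\ \min(X_j,0)&\text{otherwise.}\end{cases}$$
Then $\mathcal L^\flat\le\mathcal L$, with equality on $[0,2t_0]$. Let $R_\pi(t)=E_\pi\mathcal L^\flat(t)$, where the expectation includes the prior. This is affine in $\pi$. For $0<t<2t_0$,
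$$R_\pi'(t)=\frac1w\int_{\|y\|=t}G_\pi\,dS,\qquad G_\pi(y)=\prod_{i\ge2}f(y_i)\int(2\theta y_1-\|y\|^2)f(y_1-\theta)\,\pi(d\theta). \tag{14}$$

**Lemma C.1** *If $B$ is a sufficiently large constant, then for every admissible $\pi$ the function $R_\pi$ attains its global minimum in $[t_0-d,t_0+d]$. Moreover, $|R_\pi''|\le C\Delta$ on $[t_0/2,2t_0)$.*

**Proof.** First let $t\ge t_0+d$, and put $h=\min(t-t_0,t_0)$. By Lemma 2.2, the negative values of $X_1^\flat$ contribute at least $-C\Delta h$ to $R_\pi(t)-R_\pi(t_0)$, with $C$ independent of $B$. The event
$$\theta_1\in[t_0+h/4,\ t_0+3h/4],\qquad\|\varepsilon_1\|<h/4$$
has probability at least $BL^{-\alpha}h/4$. On it, $t_0<\|Y_1\|<t_0+h$ and $X_1^\flat\ge t_0^2/2$. Its contribution is therefore at least $cB\Delta h$. Fix $B$ large enough that $R_\pi(t)>R_\pi(t_0)$ for all such $t$.

Next let $1\le t\le t_0-d$. By (12)–(14), the contributions to $R_\pi'(t)$ are bounded above by $-ct^2f(t)\le-c\Delta/p$ for the atom, by $C\Delta d^{1-\alpha}$ for the barrier, and by $C\Delta/d$ for the four intervals. Hence $R_\pi'(t)<0$.

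For $t\le1$, the retained zero groups alone give $R_\pi(t)\ge c$. On the other hand,
$$P_\pi(\theta_1\ne0,\ \|Y_1\|\le2t_0)\le CL^{1-\alpha}, \tag{15}$$
since this event requires that $\theta_1$ lie in the barrier or that $\|\varepsilon_1\|\ge L/6$. It follows that $R_\pi(t_0)\le C/d+CL^{3-\alpha}$, which tends to zero. This locates the minimum.

Finally, for $|y_1|\le2t_0$, each of the three parts of $\pi$ contributes at most $C\bar f(y_1)$ to $\int(f+|f'|)(y_1-\theta)\pi(d\theta)$. Thus
$$|G_\pi(y)|+\|\nabla G_\pi(y)\|\le CL^2\prod_{i\ge1}\bar f(y_i)\qquad\text{for }\|y\|\le2t_0 .$$
Differentiating (14) in polar coordinates and using (13) gives the bound on $R_\pi''$. □

Fix a global minimiser $t_1\in[t_0-d,t_0+d]$ of $R_{\pi_0}$. Then $R_{\pi_0}'(t_1)=0$.

### C.3 Two priors that cannot be distinguished

Define
$$\zeta(x)=\int_x^\infty(1+u/L)\,b(u/p^2)\cos(\omega_pu)\,du,\qquad\zeta_\pm(v)=\zeta(\pm v-L).$$
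The integrand has its spectrum in $I_p\cup-I_p$, so its integral over $\mathbb R$ is zero. Hence $\zeta$ has its spectrum in the same set, and
$$|\zeta(x)|\le Cp^2e^{-c\sqrt{|x|}/p},\qquad\|\zeta'\|_\infty\le C,\qquad\|\zeta\|_2\ge\|\zeta'\|_2/7\ge c . \tag{16}$$

Call a quantity *negligible* if it is $O(L^{-N})$ for every fixed $N$. As $\sqrt d/p=p^{3/2}$, the first bound in (16) is negligible for $|x|\ge d$. This remains true after multiplication by a fixed power of $L+|x|$.

The cosine part of the $p$th term of (4) is exactly
$$\kappa(\zeta_++\zeta_-),\qquad\kappa=c_\alpha p^{-3}L^{-\alpha}.$$
All other parts of $f$ have spectra disjoint from $I_p\cup-I_p$, also after multiplication by $v$. Put
$$\nu_0(\theta)=d^{-3}(\zeta_--\zeta_+)(\theta-t_1).$$
By the disjointness of the spectra,
$$(\nu_0*f)(t_1+x)=\kappa d^{-3}(\zeta_-*\zeta_--\zeta_+*\zeta_+)(x), \tag{17}$$
$$H(x):=(\nu_0*(vf))(t_1+x)=\kappa d^{-3}\big[(\zeta_--\zeta_+)*(v\zeta_++v\zeta_-)\big](x). \tag{18}$$
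Here $vf$ denotes the function $v\mapsto vf(v)$, and similarly for $v\zeta_\pm$. In (17), the mixed terms have cancelled.

Let $\nu$ be the restriction of $\nu_0$ to the two intervals of radius $d$ centred at $t_1\pm L$. It is odd about $t_1$, so its integral is zero. Also $|\nu|\le Cp^2d^{-3}\le d^{-2}$. Therefore
$$\pi_\pm=\pi_0\pm\nu$$
are admissible priors. By (16), $|\nu-\nu_0|$ is at most a negligible multiple of $\bar f$. So is $|(\nu-\nu_0)*f|$, while $(\nu-\nu_0)*(vf)$ is uniformly negligible.

Let $J$ be the union of the two intervals of radius $d$ centred at $t_1\pm2L$. By (16) and (17), $|\nu*f|\le C\kappa d^{-3}p^6$ on $J$, and there $\pi_0*f\ge d^{-2}/2$. Outside $J$, $|\nu*f|$ is at most a negligible multiple of $\bar f$, and $\pi_0*f\ge f/2$. Since $\bar f^2/f$ is integrable,
$$\int\frac{(\nu*f)^2}{\pi_0*f}\le C\kappa^2d^{-3}p^{12}=O(L^{-2\alpha}p^{-9})=o(1/n).$$
The squared Hellinger distance between the laws of one group under $\pi_+$ and $\pi_-$ is at most twice this integral. Hence the laws $P_\pm$ of the whole sample satisfy
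$$\mathrm{TV}(P_+,P_-)\to0 . \tag{19}$$

### C.4 The two priors require different thresholds

At $x=0$, (16) and (18) give
$$H(0)=\kappa d^{-3}\int v(\zeta_+^2-\zeta_-^2)\,dv=2\kappa d^{-3}\int(L+x)\zeta(x)^2dx\ge c\kappa d^{-3}L . \tag{20}$$
They also give $\|H'\|_\infty\le p^C\kappa d^{-3}L$. Furthermore, $H$ is negligible at distance more than $d$ from the points $0$ and $\pm2L$.

Write $R_\pm=R_{\pi_\pm}=R_{\pi_0}\pm D$. Substituting $\theta=y_1-(y_1-\theta)$ in (14), we obtain
$$D'(t_1)=\frac1w\int_{\|y\|=t_1}\big[(2y_1^2-t_1^2)(\nu*f)(y_1)-2y_1(\nu*(vf))(y_1)\big]\prod_{i\ge2}f(y_i)\,dS .$$
The first term is negligible, because $[-t_1,t_1]$ does not meet $J$. The second is negligible outside the cap $y_1\ge t_1-d$.

On the cap, $y_1\,dS=t_1\,dy_{-1}$ and $0\le t_1-y_1\le\|y_{-1}\|^2/t_1$. Under the density $\prod_{i\ge2}f(y_i)$, the projection of the cap has probability tending to one, and $\|y_{-1}\|^2$ has a finite mean. Replacing $H(y_1-t_1)$ by $H(0)$ therefore causes a relative error of $O(p^C/L)$. By (20),
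$$|D'(t_1)|=(2/w+o(1))\,t_1H(0)\ge c\,\Delta p^{-18}.$$

Now $R_\pm'(t_1)=\pm D'(t_1)$ and $|R_\pm''|\le C\Delta$. Moving from $t_1$ by a small multiple of $p^{-18}$, in the appropriate direction, gives
$$\min R_\pm\le R_\pm(t_1)-\gamma,\qquad\gamma=c\,\Delta p^{-36}.$$
The sum $R_++R_-=2R_{\pi_0}$ is minimal at $t_1$. Consequently, for every $t$,
$$[R_+(t)-\min R_+]+[R_-(t)-\min R_-]\ge2\gamma .$$
Both brackets are non-negative. Integrating against the common part of $P_+$ and $P_-$, and using (19), shows that every data-dependent threshold $T$, randomised or not, satisfies
$$[E_+R_+(T)-\min R_+]+[E_-R_-(T)-\min R_-]\ge\gamma . \tag{21}$$

### C.5 From thresholds to model sizes

Two points remain. A rule might profit from the fluctuations of its own loss, and the best fixed size might be worse than the best fixed threshold. We show that both effects are $o(\gamma)$.

Since $\alpha\ge4$, we can choose $\beta$ with
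$$\frac{2\alpha}{\alpha+2}<\beta<\min\Big(2,\frac{\alpha-1}2\Big).$$
The negative part of $X_1^\flat$ is at most $\|\varepsilon_1\|^2$. Its positive part is at most $9L^2$ and vanishes outside the event in (15). As $2\beta<\alpha-1$, it follows that $E_\pm|X_1^\flat|^\beta\le C$. By (3),
$$E_\pm\sup_t|\mathcal L^\flat(t)-R_\pm(t)|\le Cn^{1/\beta-1}=o(\gamma).$$
If $T$ is the threshold of the rule $\widehat l$, the prediction error averaged over the prior thus satisfies
$$E_\pm\mathrm{PE}(\widehat\mu_{\widehat l})=E_\pm\mathcal L(T)\ge E_\pm\mathcal L^\flat(T)\ge E_\pm R_\pm(T)-o(\gamma). \tag{22}$$

For the second point, let $t\in[t_0-d,t_0+d]$ minimise $R_\pm$, and let $S$ be the number of groups with $\|Y_j\|>t$. Let $l(\mu)$ be the integer nearest to $E(S\mid\mu)$. By (15) and the tail bound for the zero groups,
$$E_\pm\mathrm{var}(S\mid\mu)\le CnL^{1-\alpha}.$$
The selections of sizes $S$ and $l(\mu)$ are nested. Each additional discarded group costs at most $\theta_j^2\le9L^2$. Each additional retained group has $\|Y_j\|\le t$, and so costs at most $\|\varepsilon_j\|^2\le16L^2$. Hence
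$$E_\pm\min_l\mathrm{PE}(\widehat\mu_l)\le\min R_\pm+\frac{CL^2}n\big(1+\sqrt{nL^{1-\alpha}}\big)=\min R_\pm+o(\gamma). \tag{23}$$

By (21)–(23), the average regret is at least $\gamma/3$ under one of the two priors.

Under either prior, the number of non-zero components is binomial, with mean at most $25n/p^5$. By Chernoff's bound, the probability that it exceeds $n/\log^4n$ is negligible. The regret never exceeds $9L^2+\sigma^2$ on the support of the priors. Some signal with at most $n/\log^4n$ non-zero components therefore has regret at least $\gamma/4$. This is of order $n^{-1/2+1/\alpha}(\log n)^{-36}$. □
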